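# The Price of a Single Score in Sparse and Dense Change-Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the detection of change-points in $N$ normal sequences of length $T$, with $\log T\sim N^\zeta$ for some $0<\zeta<1$. Hu, Huang, Chen and Chan showed that one score, summed across sequences, attains the sharp detection constants for both very sparse and moderately sparse changes. We determine how far this can be extended. Our lower bounds hold for every function of the two-sided p-values, when the same function is scanned over windows of overlap $T^{o(1)}$ with arbitrary critical values. A score that keeps the very sparse constant cannot detect dense changes even at the optimal order. More precisely, suppose a score needs $A$ times the optimal spacing, $1<A\le2$, for very sparse changes in a growing number of sequences. Then it needs $A/(2\sqrt{A-1})$ times the optimal spacing for dense changes, so the best common factor is $5/4$. For changes in a bounded number of sequences the trade-off is governed by sums of unit fractions. For example, sharpness for changes in up to five sequences costs a factor $\sqrt{60}$ for dense changes. Over all levels of sparsity the best factor is a universal constant between 1.28 and 1.30. Each bound is matched by a score tuned to the scale of the spacing. Unrestricted tests incur none of these losses.

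## 1 Introduction

Consider $N$ aligned sequences of length $T$, of which $V$ change in mean by at least $\Delta$ at a common time. Whether the change can be detected depends on its spacing $h$ from the neighboring change-points. Since $V$ is unknown, we would like one procedure that works at the smallest possible $h$ for every $V$.

A widely used type of procedure converts the local evidence in each sequence into a score and adds up the scores, see Xie and Siegmund [17], Chan [3] and Chan and Chen [4]. Hu, Huang, Chen and Chan [11] showed that a single score can go a long way. Their sparse likelihood (SL) score does not depend on $V$. Yet when $\log T\sim N^\zeta$ it attains the minimum spacing, constant included, in two regimes. The first is the very sparse regime $V=o(\log T/\log N)$. The second is $V\sim N^{1-\beta}$ with $\frac{1-\zeta}2<\beta<1-\zeta$, where the constants extend those of Ingster [12] and Donoho and Jin [7]. It is natural to ask whether a better score would also cover the denser changes, $\beta\le\frac{1-\zeta}2$.

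Procedures that cover dense changes as well are known, but they are not single sums. For signals against a known baseline, Chan and Walther [5] used a Berk–Jones scan and an average likelihood ratio. Pilliat, Carpentier and Verzelen [16] attained the optimal order at every sparsity by combining several tests. Enikeeva and Harchaoui [8] and Liu, Gao and Samworth [15] also combined several statistics, for a single change-point. On the other hand, for one test at a fixed level, Fan, Liao and Yao [10] added a screening sum to a quadratic sum and gained power against sparse signals at no asymptotic cost. None of these results says whether one score can be enough in a scan.

We show that it cannot, and we find the exact loss. The obstruction is a conflict between the two ends of the sparsity range. Suppose a sum of scores reacts both to a few very large values and to a slight inflation of all values. Then it also reacts to part of the first pattern joined to part of the second. Under the null hypothesis this combination can be exponentially more likely than either pattern, and in a long scan it causes false alarms.

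The link between additive statistics and convexity is classical, see Csiszár [6] on information projections and Abbe and Zheng [1] on additive decoding metrics. The argument here has to handle scores that change with $N$ and may have no moments, and windows that may differ from one alternative to another. To our knowledge the resulting trade-offs are new. They concern detection with normal observations. We do not treat localization or the Poisson model of [11].

The paper is arranged as follows. Section 2 gives the detection boundary of unrestricted tests and defines single-score scans. Section 3 constructs a family of scores. Section 4 states the lower bounds and the matching upper bounds. The proofs are in the appendices.

### 1.1 Notations

Limits are as $N\to\infty$. We write $a_N\sim b_N$ if $a_N/b_N\to1$, and $a_N\gtrsim b_N$ if $b_N=O(a_N)$. Let $\Phi$ be the standard normal distribution function and $x_+=\max(x,0)$. For $Z$ standard normal let $Ef=Ef(Z)$, $\langle f,g\rangle=E(fg)$ and $\|f\|^2=\langle f,f\rangle$. Let $q_j$ be the orthonormal Hermite polynomial of degree $2j$, and let $q(z)=q_1(z)=(z^2-1)/\sqrt2$.

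## 2 Change-point detection

Let $X^n_t\sim{\rm N}(\mu^n_t,1)$ be independent for $1\le n\le N$ and $1\le t\le T$. Let $\tau_1<\dots<\tau_J$ be the times $t$ at which $\mu^n_t\ne\mu^n_{t+1}$ for some $n$, and put $\tau_0=0$ and $\tau_{J+1}=T$. As in [11], let $\Omega_0$ be the set of mean arrays $\mu$ with $J=0$. Let $\Omega_1(\Delta,V,h)$ be the set of $\mu$ such that for some $j$,
$$\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)\ge h\quad\text{and}\quad\#\{n:|\mu^n_{\tau_j+1}-\mu^n_{\tau_j}|\ge\Delta\}\ge V.$$

Throughout the paper we fix $0<\zeta<1$ and $0\le\eta<\frac12$, and assume
$$\log T\sim N^\zeta.\tag{1}$$
Let $L=(1-2\eta)\log T$ and $z_0=\sqrt{2\log(N/L)}$. An *alternative* is a triple $(\Delta,V,h)$, depending on $N$, with $\log(T/h)\sim L$. This covers the two settings of [11], which are $\Delta$ fixed (take $\eta=0$) and $\Delta=T^{-\eta}$. A test *detects* the alternative if
$$\sup_{\mu\in\Omega_0}P_\mu(\text{Type I error})+\sup_{\mu\in\Omega_1(\Delta,V,h)}P_\mu(\text{Type II error})\to0.$$

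### 2.1 The detection boundary

Let $\theta=\Delta\sqrt{h/2}$ and define $\theta_*=\theta_*(V)>0$ by
$$\theta_*^2=\begin{cases}\operatorname{arccosh}(1+2NL/V^2)&\text{if }V\ge(NL^3)^{1/4},\\[2pt] \big(z_0-\sqrt{2\log(V/L)}\big)^2&\text{if }L\le V<(NL^3)^{1/4},\\[2pt] z_0^2+2L/V&\text{if }V<L.\end{cases}\tag{2}$$
An alternative has *factor* $C\in(0,\infty)$ if $\theta^2/\theta_*^2\to C$. Its spacing is then asymptotically $C$ times $2\theta_*^2/\Delta^2$. We distinguish three regimes.

- *Very sparse:* $V=o(L/\log N)$. Here $\theta_*^2\sim2L/V$.
- *Moderately sparse:* $V\log N/L\to\infty$ and $V=o(\sqrt{NL})$.
- *Dense:* $V/\sqrt{NL}\to\infty$. Here $\theta_*^2\sim2\sqrt{NL}/V$, so a finite factor entails $\Delta\to0$.

**Proposition 1.** *Assume (1). No test detects an alternative with factor less than 1. For each $C>1$ there is a test that detects every alternative with factor $C$.*

Proposition 1 serves as our benchmark. In the ranges of $V$ treated in [11] it is Theorems 2 and 3 there. The first line of (2) comes from the usual second moment calculation, cf. Ingster and Suslina [13]. A proof for all $V$ is in Appendix D.

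### 2.2 Single-score scans

For a window $W=(s,t,u)$ with $0\le s<t<u\le T$, let
$$Z^n_W=\frac{\bar X^n_{tu}-\bar X^n_{st}}{\sqrt{(u-t)^{-1}+(t-s)^{-1}}},$$
where $\bar X^n_{st}$ is the average of the $n$th sequence over $(s,t]$. A *single-score scan* consists of an even Borel function $\ell:\mathbb R\to\mathbb R$, a set $\mathcal W$ of windows and critical values $c_W$, all of which may depend on $N$. It rejects when
$$\sum_{n=1}^N\ell(Z^n_W)\ge c_W\quad\text{for some }W\in\mathcal W.$$
Even functions of $Z_W^n$ are the same as functions of its two-sided p-value. We require only that
$$\log M=o(\log T),\quad\text{where }M=\max_{1\le r\le T}\#\{(s,t,u)\in\mathcal W:s<r\le u\}.\tag{3}$$

The SL algorithm, viewed as a test, is a single-score scan, with its multiscale penalty absorbed into $c_W$. Its windows have half-lengths $h_i$ and are placed $d_i$ apart, with $\log\sum_i(h_i/d_i)=o(\log T)$. This implies (3).

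## 3 A family of scores

Let $k_\theta(z)=e^{-\theta^2/2}\cosh(\theta z)-1$. Thus $1+k_\theta$ is the likelihood ratio of $\frac12{\rm N}(\theta,1)+\frac12{\rm N}(-\theta,1)$ to ${\rm N}(0,1)$. We have
$$k_\theta=\sum_{j\ge1}\frac{\theta^{2j}}{\sqrt{(2j)!}}\,q_j,\qquad\langle k_\theta,k_\vartheta\rangle=\cosh(\theta\vartheta)-1.\tag{4}$$
Define
$$y_{C,x}=k_{\sqrt{Cx}}\big/\|k_{\sqrt x}\|\ \text{ for }x>0,\qquad y_{C,0}=Cq.$$
By (4), $y_{C,x}$ is continuous in $(C,x)$ with respect to $\|\cdot\|$. By (2), $\theta_*$ is bounded exactly when $V\gtrsim\sqrt{NL}$. For an alternative with factor $C$ and $\theta_*^2\to x<\infty$,
$$Vk_\theta/\sqrt{2NL}=k_\theta/\|k_{\theta_*}\|\to y_{C,x}.\tag{5}$$
The dense regime corresponds to $x=0$.

Let $g$ be a fixed even function, nondecreasing in $|z|$, with $g\ge-1$, $Eg=0$ and $\|g\|=1$. The main example is $g=q$. Let $\bar g(z)$ be $g(\min(|z|,z_0-1))$ minus its mean. For fixed $a\ge0$ and $\lambda\ge0$ define
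$$\ell=\ell_1+\ell_2,\qquad\ell_1=\sqrt{\tfrac{2aL}N}\,\bar g,\qquad\ell_2=\log(1+\xi+\xi^2),\qquad\xi(z)=\lambda\sqrt{\tfrac LN}\,\frac{e^{z^2/4}}{4+z^2}.\tag{6}$$
Both $\ell_1$ and $\ell_2$ are nondecreasing in $|z|$. The term $\ell_2$ is a variant of the SL score, with $\xi$ and $\xi^2$ playing the parts of its $p^{-1/2}$ and $p^{-1}$ components. The term $\ell_1$ is added for dense changes.

Let $h_1=1$, $d_i=\lceil h_i/N\rceil$ and $h_{i+1}=h_i+d_i$. We scan all windows $(t-h_i,t,t+h_i)$ with $t$ a multiple of $d_i$, using
$$c_W=N\log Ee^{\ell}+\log(T/h_i)+\sqrt L.\tag{7}$$
There are at most $3N\log T$ values of $i$. Each contributes at most $NT/h_i$ windows, of which at most $2N+1$ cover a given time. Hence (3) holds, and by Markov's inequality,
$$\sup_{\mu\in\Omega_0}P_\mu(\text{Type I error})\le3N^2(\log T)e^{-\sqrt L}\to0.\tag{8}$$

## 4 Optimal detection with a single score

### 4.1 Very sparse and dense changes

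Define
$$F(A)=\begin{cases}\infty&\text{if }A\le1,\\ A/(2\sqrt{A-1})&\text{if }1<A\le2,\\ 1&\text{if }A>2.\end{cases}$$

The following rough calculation motivates $F$. Under the null hypothesis, a window imitates a very sparse change of factor $A$ with probability about $e^{-AL}$. It imitates a dense change of factor $B$ with probability about $e^{-B^2L}$. The first exponent is linear in the number of affected sequences, whereas the second is quadratic. A fraction $1-w$ of the first change together with a fraction $w$ of the second therefore has exponent $[(1-w)A+w^2B^2]L$. As there are about $e^L$ windows, the bracket must be at least 1 for every $w$. This is the condition $B\ge F(A)$.

**Theorem 1.** *Assume (1).*

*(a) Consider any very sparse alternative with $V\to\infty$ and factor $A$, and any dense alternative with factor $B$. If $B<F(A)$, then no single-score scan detects both.*

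*(b) If $B>F(A)$, then for $g=q$ and suitable $a$ and $\lambda$, the scan (6)–(7) detects all of the following.*

*i. Every very sparse alternative with factor $A$.*

*ii. Every moderately sparse alternative with factor greater than 1.*

*iii. Every dense alternative with factor $B$.*

Since $F(\frac54)=\frac54$, the best factor common to the two ends is $\frac54$. It can be approached without giving up the moderately sparse constants of [11]. Staying within one percent of the very sparse boundary costs a factor $F(1.01)=5.05$ for dense changes.

**Corollary 1.** *Assume (1). Suppose that for every $\epsilon>0$ a given single-score scan detects some very sparse alternative with $V\to\infty$ and factor $1+\epsilon$. Then it detects no alternative with $V\gtrsim\sqrt{NL}$ and a finite factor.*

By Theorem 3 of [11], the SL algorithm satisfies this hypothesis. The condition $\beta>\frac{1-\zeta}2$ in that theorem therefore cannot be relaxed. No choice of score, critical values or windows satisfying (3) keeps the theorem true and also reaches the optimal order at some $\beta\le\frac{1-\zeta}2$.

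The restriction to one score is essential. Consider running the scans with $(a,\lambda)=(0,\epsilon)$ and $(a,\lambda)=(1,0)$ side by side, with $g=q$. By Lemma 2 below, this detects at every factor above $1+\epsilon^2$ in all three regimes.

### 4.2 Changes in a fixed number of sequences

When $V$ is fixed, a change can be divided only in multiples of $1/V$, and the trade-off becomes arithmetic. Let $\mathcal V$ be a finite set of positive integers. Given $A_V>0$ for $V\in\mathcal V$ and $B>0$, define
$$\Psi=\min\bigg[\sum_{V\in\mathcal V}\frac{n_VA_V}V+B^2\Big(1-\sum_{V\in\mathcal V}\frac{n_V}V\Big)_+^2\bigg],\tag{9}$$
where the minimum is over nonnegative integers $n_V$.

**Theorem 2.** *Assume (1).*

*(a) For each $V\in\mathcal V$ consider any alternative with $V$ sequences and factor $A_V$. Consider also any dense alternative with factor $B$. If $\Psi<1$, then no single-score scan detects them all.*

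*(b) If $\Psi>1$, then there is a single-score scan that detects every alternative of these types.*

Let $\delta_v$ be the smallest positive value of $1-\sum_{V=1}^vn_V/V$ over nonnegative integers $n_V$. For related questions on unit fractions see Erdős and Graham [9].

**Corollary 2.** *Assume (1) and let $\mathcal V=\{1,\dots,v\}$, with $A_V=1+\epsilon$ for all $V$. If $B>\delta_v^{-1/2}$, then Theorem 2(b) applies for every $\epsilon>0$. If $B<\delta_v^{-1/2}$, then Theorem 2(a) applies for all small $\epsilon>0$. Moreover $\delta_v^{-1/2}\ge\exp(\frac15\sqrt{v\log v})$ for large $v$.*

Thus $\delta_v^{-1/2}$ is the exact price, in the dense regime, of sharpness for changes in up to $v$ sequences. Table 1 lists the first values. Each sum shown there is the best possible, because its gap from 1 is $1/{\rm lcm}(1,\dots,v)$.

*Table 1: The dense factor forced by sharpness for $V\le v$.*

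| $v$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $1-\delta_v$ | $0$ | $\frac12$ | $\frac12+\frac13$ | $\frac23+\frac14$ | $\frac13+\frac14+\frac25$ |
| $\delta_v^{-1/2}$ | $1$ | $\sqrt2$ | $\sqrt6$ | $\sqrt{12}$ | $\sqrt{60}$ |

### 4.3 All levels of sparsity

When $V$ is of exact order $\sqrt{NL}$, the best $g$ depends on $V$, and this raises the price above $\frac54$. Let $\kappa(C)$ be the distance from 0 to the closed convex hull of $\{y_{C,x}:x\ge0\}$, and let
$$C_*=\inf\{C:\kappa(C)>F(C)\}.$$
This constant does not depend on $\zeta$ or $\eta$.

**Theorem 3.** *Assume (1).*

*(a) If $C<C_*$, then no single-score scan detects every alternative with factor $C$.*

*(b) If $C>C_*$, then a scan of the form (6)–(7) detects every alternative with factor $C$, for all $1\le V\le N$.*

*(c) $1.28\le C_*\le1.30$.*

## Appendix A. Proof of Theorem 1

Lemma 1 supplies the lower bounds of all three theorems, and Lemma 2 gives the power of the scores (6). Both lemmas also hold along subsequences of $N$. They are proved at the end of this appendix.

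**Lemma 1.** *Let $\mathcal S$ and $\mathcal D\ne\emptyset$ be disjoint finite sets. Suppose a single-score scan detects alternatives $(\Delta_j,V_j,h_j)$ with factors $C_j$, for $j\in\mathcal S\cup\mathcal D$. Assume the following.*

- *For $j\in\mathcal S$ the alternative is very sparse, with $V_j$ either fixed or tending to infinity.*
- *For $j\in\mathcal D$, $\theta_*^2(V_j)\to x_j<\infty$.*

*Let $w_j\ge0$ be constants summing to 1, with $w_jV_j$ an integer whenever $V_j$ is fixed. Then*
$$I:=\sum_{j\in\mathcal S}w_jC_j+\Big\|\sum_{j\in\mathcal D}w_jy_{C_j,x_j}\Big\|^2\ge1.$$

**Lemma 2.** *Let $\Gamma=1+(\sqrt a+\lambda)^2$. The scan (6)–(7) detects an alternative with factor $C$ in each of the following cases.*

*(i) $\theta_*^2\to x<\infty$ and $2\sqrt a\,\langle g,y_{C,x}\rangle>\Gamma$.*

*(ii) $\lambda>0$, $V=o(\sqrt{NL})$ and $C>\Gamma$.*

*(iii) $\lambda>0$, the alternative is moderately sparse and $C>1$.*

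We use two properties of $F$:
$$B<F(A)\ \Longrightarrow\ (1-w)A+w^2B^2<1\ \text{ for some }w\in(0,1],\tag{10}$$
$$B>F(A)\ \Longrightarrow\ \Gamma<\min(A,2\sqrt aB)\ \text{ for some }a>0,\ \lambda>0.\tag{11}$$
For (10), take $w$ small if $A\le1$, $w=2(A-1)/A$ if $1<A\le2$, and $w=1$ if $A>2$. For (11), note that $F(A)=\inf_{0<a<A-1}\frac{1+a}{2\sqrt a}$ and take $\lambda$ small.

**Proof of Theorem 1.** If both alternatives in (a) are detected, then Lemma 1 and $\|y_{B,0}\|=B$ give $(1-w)A+w^2B^2\ge1$ for all $w\in[0,1]$. This contradicts (10). For (b), choose $a$ and $\lambda$ by (11) and apply Lemma 2, noting that $\langle q,y_{B,0}\rangle=B$. ∎

**Proof of Corollary 1.** Suppose an alternative with $V\gtrsim\sqrt{NL}$ and factor $C$ is detected. Along a subsequence $\theta_*^2\to x<\infty$. Lemma 1 and (10) give $\|y_{C,x}\|\ge F(1+\epsilon)$ for every $\epsilon>0$, which is impossible. ∎

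Before proving Lemma 1 we record a moment bound. By (4), $k_\theta\ge-\theta^2/2\ge-\langle k_\theta,q\rangle$. Hence every nonnegative linear combination $f$ of the $k_\theta$ satisfies
$$f\ge-\langle f,q\rangle\ge-\|f\|.\tag{12}$$
For $0<\gamma\le1$ the second derivative of $(1+t)^{1+\gamma}$ is nonincreasing. Since $Ef=0$, Taylor's theorem and (12) give
$$\log E(1+f)^{1+\gamma}\le[1+o(1)]\,\gamma(1+\gamma)\|f\|^2/2\quad\text{as }\|f\|\to0.\tag{13}$$

**Proof of Lemma 1.** Let $P_0$ denote probability when all means are zero. Let $m=\#(\mathcal S\cup\mathcal D)$ and $\theta_j=\Delta_j\sqrt{h_j/2}$. Write $S=\sum_{n=1}^N\ell(Z^n)$, where the $Z^n$ are independent normal with unit variance. Let $P_{V,\vartheta}$ denote probability when $V$ of the $Z^n$ have mean $\vartheta$ and the rest have mean zero.

*Step 1: reduction to one critical value.* We show that there are $c$ and $\vartheta_j\in[0,\theta_j]$, depending on $N$, such that
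$$P_0(S\ge c)\le e^{-L+o(L)}\quad\text{and}\quad P_{V_j,\vartheta_j}(S\ge c)\ge\tfrac1{6M}\ \text{ for all }j.\tag{14}$$

Let $\alpha_W=P_0(S\ge c_W)$. A family of intervals covering each point at most $M$ times can be split into $M$ classes of disjoint intervals. Rejections within a class are independent, and the Type I error probability is eventually below $\frac12$. So each class has $\sum\alpha_W\le\log2$, and $\sum_{W\in\mathcal W}\alpha_W\le M$.

Let $K=\min_j\lfloor T/(2h_j)\rfloor=e^{L+o(L)}$. Call $W$ *strict* if $\alpha_W\le MN^3/K$ and *lax* otherwise. There are at most $K/N^3$ lax windows. Each $Z^n_W$ is the inner product of the $n$th sequence with a unit vector in $\mathbb R^T$. Let $\Pi$ be the orthogonal projection onto the span of these vectors over lax $W$.

Fix $j$ and take $K$ disjoint time blocks of length $2h_j$. To each block attach the unit vector equal to $-(2h_j)^{-1/2}$ on its first half, $(2h_j)^{-1/2}$ on its second half and zero elsewhere. These vectors are orthonormal and $\Pi$ has rank at most $K/N^3$. Hence one of them, say $b$, has $|\Pi b|^2\le N^{-3}$. Let $\mu^n=\theta_jb$ for $n\le V_j$ and $\mu^n=0$ otherwise. Then $\mu\in\Omega_1(\Delta_j,V_j,h_j)$.

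The laws of the projected sequences under $P_\mu$ and $P_0$ have Kullback–Leibler divergence at most $V_j\theta_j^2/(2N^3)$. This tends to zero because $\theta_j^2=O(L)$. Hence the $P_\mu$-probability that some lax window rejects tends to zero. The same holds for the windows on which $\mu$ is constant, because their statistics have the same joint law as under $P_0$.

Every other window is strict and covers one of at most three change-points, so there are at most $3M$ of them. Since the power tends to 1, one of them, say $W_j$, rejects with probability at least $1/(6M)$. For $n\le V_j$ the statistics $Z^n_{W_j}$ have a common mean. By the Cauchy–Schwarz inequality its absolute value $\vartheta_j$ is at most $\theta_j$. As $\ell$ is even, (14) holds with $c=\min_jc_{W_j}$.

*Step 2: splicing the alternatives.* Choose integers $N_j\ge0$ summing to $N$, with $N_j=\lfloor w_jN\rfloor$ for $j\in\mathcal S$ and $N_j=w_jN+O(1)$ for $j\in\mathcal D$. We average over the arcs of a circle, as in Katona [14].

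Under $P_{V_j,\vartheta_j}$ arrange the $N$ variables on a circle. Put the $V_j$ shifted ones at the positions $n$ with $\lfloor nV_j/N\rfloor>\lfloor(n-1)V_j/N\rfloor$. An arc of length $N_j$ then contains at most $\lceil N_jV_j/N\rceil$ shifted variables. The score sums over the $N$ arcs of this length have average $N_jS/N$. So when $S\ge c$, at least one of them is $N_jc/N$ or more.

By (14), some fixed arc therefore has score sum at least $N_jc/N$ with probability at least $1/(6MN)$. The number $v_j$ of shifted variables in this arc satisfies
$$v_j\le[w_j+o(1)]V_j.\tag{15}$$
When $V_j$ is fixed, this is where we use the assumption that $w_jV_j$ is an integer.

Join independent copies of these arcs, one for each $j$. We obtain $N$ independent variables, of which $v_j$ have mean $\vartheta_j$ for each $j$ and the rest have mean zero. For these variables,
$$P(S\ge c)\ge(6MN)^{-m}=e^{-o(L)}.\tag{16}$$

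*Step 3: change of measure.* Let $N'=N-\sum_{j\in\mathcal S}v_j\sim N$ and $f=\sum_{j\in\mathcal D}v_jk_{\vartheta_j}/N'$. Define a product law $Q$ as follows. For each $j\in\mathcal S$, $v_j$ designated variables are ${\rm N}(\vartheta_j,1)$. The other $N'$ variables have density $1+f$ with respect to ${\rm N}(0,1)$.

Equivalently, each of these $N'$ variables receives label $j\in\mathcal D$ with probability $v_j/N'$, and then has mean $\pm\vartheta_j$ with a random sign. An unlabeled variable has mean zero. The vector $(v_j)_{j\in\mathcal D}$ is the most likely vector of label counts, so it has probability at least $(N+1)^{-m}$. Since $S$ is unaffected by signs and permutations, (16) gives $Q(S\ge c)\ge e^{-o(L)}$.

The inner products in (4) are nonnegative and increase with both arguments. By (5) and (15),
$$\sum_{j\in\mathcal S}\frac{v_j\vartheta_j^2}2+\frac{N'\|f\|^2}2\le[I+o(1)]L.$$
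In particular $\|f\|\to0$. By (13), $\Lambda=dQ/dP_0$ satisfies
$$\log E_0\Lambda^{1+\gamma}\le\gamma(1+\gamma)[I+o(1)]L\quad\text{for fixed }0<\gamma\le1.$$
Hölder's inequality gives
$$Q(S\ge c)^{1+\gamma}\le P_0(S\ge c)^\gamma\,E_0\Lambda^{1+\gamma}.$$
Taking logarithms and applying (14), we obtain $(1+\gamma)I\ge1$. Now let $\gamma\to0$. ∎

**Proof of Lemma 2.** The Type I error is covered by (8). Let $\mu\in\Omega_1(\Delta,V,h)$, and let $\tau$ be a change-point as in the definition of this set.

Take the largest $i$ with $h_i+d_i-1\le h$. Then $h_i\le h\le h_{i+2}-2\le(1+3/N)h_i$. Let $t$ be the multiple of $d_i$ in $(\tau-d_i,\tau]$. The window $W=(t-h_i,t,t+h_i)$ lies within $(\tau-h,\tau+h]$. For at least $V$ values of $n$,
$$|E_\mu Z^n_W|\ge\theta':=\frac{\Delta(h_i-d_i+1)}{\sqrt{2h_i}}\sim\theta.\tag{17}$$
As $\ell$ is nondecreasing in $|z|$, it suffices to show that $P_{V,\theta'}(S\ge c_W)\to1$.

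By the quantile coupling, take independent pairs $Y^n_0\le Y^n$ distributed as $|Z|$ and $|Z+\theta'|$. Then $S$ has the law of
$$\sum_{n=1}^N\ell(Y_0^n)+\sum_{n=1}^VG^n,\quad\text{where }G^n=\ell(Y^n)-\ell(Y^n_0)\ge0.$$

We first bound the critical value. The monotonicity of $g$ gives $2\Phi(1-z_0)\,g(z_0-1)_+^2\le1$. Since $g\ge-1$ and $L/N=e^{-z_0^2/2}$, it follows that $\sup|\ell_1|\to0$. We also have $\|\bar g\|\le1$, $\|\bar g-g\|\to0$ and
$$\|\xi\|^2=\frac{\lambda^2L}{N\sqrt{2\pi}}\int_{-\infty}^\infty\frac{dz}{(4+z^2)^2}\le\frac{\lambda^2L}{12N}.$$
From $\xi-\xi^2/2\le\ell_2\le2\xi$ we get $E\ell\ge E\xi-\|\xi\|^2/2$ and $\|\ell\|^2=O(L/N)$. Moreover,
$$\log Ee^\ell\le E[e^{\ell_1}(1+\xi+\xi^2)]-1\le E\xi+[1+o(1)]\big(\tfrac12\|\ell_1\|^2+\|\ell_1\|\|\xi\|+\|\xi\|^2\big).$$
Hence $N(\log Ee^\ell-E\ell)\le[(\sqrt a+\lambda)^2+o(1)]L$. By (7),
$$c_W\le NE\ell+[\Gamma+o(1)]L.$$
Since $\sum_{n=1}^N\ell(Y_0^n)=NE\ell+O_p(\sqrt L)$, it remains to show that
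$$P\Big(\sum_{n=1}^VG^n\ge\Gamma'L\Big)\to1\quad\text{for some }\Gamma'>\Gamma.\tag{18}$$

Under (i), we use $G^n\ge\ell_1(Y^n)-\ell_1(Y^n_0)$. These differences lie in $[0,1]$ for large $N$, so the variance of their sum is at most its mean. By (5) the mean is
$$V\langle\ell_1,k_{\theta'}\rangle=[2\sqrt a\,\langle g,y_{C,x}\rangle+o(1)]L,$$
and (18) follows from Chebyshev's inequality.

Under (ii) or (iii), $\theta_*\to\infty$ and $\theta'\ge(1+\epsilon)\theta_*$ for some $0<\epsilon<1$. For $V\ge L$ let $r=\sqrt{2\log(V/L)}$. By passing to subsequences we may assume that one of the three cases below holds throughout.

The first two cases use a common argument. Let $z_1\to\infty$ with $z_1^2\le z_0^2+O(1)$. Then $\xi(z_1)\to0$ and $\xi(z_1-1)=o(\xi(z_1))$. So $G^n\ge\xi(z_1)/2$ on the event $\{Y^n\ge z_1,\ Y^n_0<z_1-1\}$, whose probability is at least
$$p=\Phi(\theta'-z_1)-2\Phi(1-z_1).$$
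The number of these events is binomial. Hence (18) holds if $Vp\,\xi(z_1)/L\to\infty$.

**Case 1:** $V\ge(NL^3)^{1/4}$. Take $z_1=2\theta_*$. By (2), $z_1^2\le z_0^2+O(1)$ and $V/L\sim2e^{z_0^2/4-\theta_*^2/2}$. Therefore
$$\log[Vp\,\xi(z_1)/L]\ge[1-(1-\epsilon)^2-o(1)]\,\theta_*^2/2\to\infty.$$

**Case 2:** $L\le V<(NL^3)^{1/4}$ and $r\ge\epsilon z_0/4$. Take $z_1=z_0$. Since $\theta_*=z_0-r\ge z_0/2$, we have $z_0-\theta'\le r-\epsilon z_0/4\le z_0/2$. Therefore
$$\log[Vp\,\xi(z_0)/L]\ge\tfrac12r^2-\tfrac12(r-\epsilon z_0/4)^2-O(\log z_0)\to\infty.$$

**Case 3:** $V<L$, or $V\ge L$ and $r<\epsilon z_0/4$. Here $\theta'\ge(1+\epsilon/4)z_0$. We have $Y^n=\theta'+O_p(1)$, $\ell_2(Y^n_0)=O_p(1)$ and $\ell_2\ge2\log\xi$. Hence $G^n\ge[1-o_p(1)](\theta'^2-z_0^2)/2$. Applying Markov's inequality to the fraction of $G^n$ that fall short,
$$\sum_{n=1}^VG^n\ge[1-o_p(1)]\,V(\theta'^2-z_0^2)/2.$$
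If $V\log N/L\to\infty$, the right side is of larger order than $L$. Otherwise we may assume that $V=O(L/\log N)$, so that (ii) applies. By (2) the right side is then at least $[C-o_p(1)]L$, and $C>\Gamma$. ∎

## Appendix B. Proof of Theorem 2

For nonnegative integers $n_V$, write $s=\sum_{V\in\mathcal V}n_V/V$.

**Proof of Theorem 2(a).** Suppose that all the alternatives are detected. If $s\le1$, apply Lemma 1 with weight $n_V/V$ on the alternative with $V$ sequences and weight $1-s$ on the dense alternative. This shows that the bracket in (9) is at least 1.

Lemma 1 with all the weight on one $V$ gives $A_V\ge1$. So the bracket is also at least 1 when $s>1$. Hence $\Psi\ge1$, a contradiction. ∎

**Proof of Theorem 2(b).** Choose $0<\sigma<1$ with $\sigma^3\Psi>1$. With the convention $\max\emptyset=0$, define
$$\ell(z)=\frac{\bar q(z)}{\sigma B\sqrt{2NL}}+\chi(z),\qquad\chi(z)=\max\Big\{\frac1V:V\in\mathcal V,\ z^2\ge\frac{2\sigma A_VL}V\Big\}.$$
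Scan those windows of Section 3 for which $\log(T/h_i)\le L/\sigma$, with critical value $c=1-L^{-1/4}$. Write $S=U+\sum_n\chi(Z^n)$, and note that $\sup|\bar q|\le z_0^2$.

We first bound the Type I error. Suppose $S\ge c$, and let $n_V$ be the smaller of $V$ and $\#\{n:\chi(Z^n)=1/V\}$. Then either $s\ge1$ or $U\ge1-s-L^{-1/4}$.

There are boundedly many possible vectors $(n_V)$. For each there are $N^{O(1)}$ ways to select $n_V$ indices for every $V$. Under $P_0$ the selected variables have the required values of $\chi$ with probability at most $\exp(-\sigma L\sum_Vn_VA_V/V)$.

The selected variables contribute $o(1)$ to $U$, and the rest of $U$ is independent of them. When $s<1$, Bernstein's inequality shows that the rest is at least $1-s-o(1)$ with probability at most $\exp[-\sigma^2B^2(1-s)^2L+o(L)]$. Altogether,
$$P_0(S\ge c)\le\exp[-\sigma^2\Psi L+o(L)].$$
There are at most $e^{L/\sigma+o(L)}$ windows, so the Type I error probability tends to zero.

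For the Type II error we use the window in (17), which is among those scanned when $N$ is large.

Consider first $V\in\mathcal V$ and factor $A_V$. Then $\theta'^2\sim2A_VL/V$, so $\sum_n\chi(Z^n)\ge1$ with probability tending to 1. Also $U$ is stochastically at least as large as under $P_0$, where it is $O_p(L^{-1/2})$. Hence $P_\mu(S\ge c)\to1$.

Consider next a dense alternative with factor $B$. By (5) and the monotonicity of $\bar q$, the mean of $U$ is at least $\sigma^{-1}-o(1)$. Its variance is $O(z_0^4/L)\to0$. Since $\chi\ge0$, again $P_\mu(S\ge c)\to1$. Both bounds are uniform in $\mu$. ∎

**Proof of Corollary 2.** The bracket in (9) equals $(1+\epsilon)s+B^2(1-s)_+^2$. If $B^2\delta_v>1$, then $B^2(1-s)^2>1-s$ for every attainable $s<1$, so $\Psi>1$. If $B^2\delta_v<1$, then $s=1-\delta_v$ gives $\Psi<1$ for small $\epsilon$.

For the growth rate, let $x=\frac12\sqrt{v\log v}$. Let $m$ be the number of primes $p\le x$ and let $P$ be their product. By the Chinese remainder theorem there are integers $0\le b_p<p$ with $\sum_pb_pP/p\equiv-1\pmod P$. Thus $\sum_pb_p/p=k-1/P$ for an integer $k\le m$, and
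$$\sum_{p\le x}\frac{b_p}{mp}+\frac{m-k}m=1-\frac1{mP}.$$
By the prime number theorem, $mx\sim v/2$ and $\log P\sim x$. So for large $v$ all denominators on the left are at most $v$, and $\delta_v\le e^{-[1+o(1)]x}$. ∎

## Appendix C. Proof of Theorem 3

By (4), for $x>0$ and $x'>0$,
$$\langle y_{C,x},y_{C,x'}\rangle=\frac{\sinh^2(C\sqrt{xx'}/2)}{\sinh(x/2)\sinh(x'/2)}.\tag{19}$$
The formula extends by continuity to $x=0$ or $x'=0$. It shows that $\kappa$ is nondecreasing. The function $F$ is nonincreasing, and strictly decreasing on $(1,2]$. We prove (c) first.

**Proof of Theorem 3(c).** Let $C=1.28$. Applying (19) to $\frac45y_{C,0}+\frac15y_{C,6}$,
$$\kappa^2(C)\le\frac{16C^2}{25}+\frac8{25}\cdot\frac{3C^2}{\sinh3}+\frac1{25}\cdot\frac{\sinh^2(3C)}{\sinh^23}<1.0486+0.1571+0.2156<1.43.$$
Since $F^2(1.28)>1.46$, it follows that $C_*\ge1.28$.

Now let $C=1.3$, and define
$$p(t)=\sum_{j\ge1}p_jt^j=\sinh t+\frac{t^2(t-3)^2}{63},\qquad f=\sqrt2\sum_{j\ge1}\frac{p_j\sqrt{(2j)!}}{(2C)^j}\,q_j.$$
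By (4), $\langle f,y_{C,x}\rangle=p(x/2)/\sinh(x/2)\ge1$. Hence $\kappa(C)\ge1/\|f\|$, where
$$\|f\|^2=2\sum_{j\ge1}p_j^2\,(2j)!\,(2C)^{-2j}.$$

With the coefficients of $\sinh t$ alone, this series equals
$$2\sum_{j\text{ odd}}\binom{2j}j(2C)^{-2j}=(1-C^{-2})^{-1/2}-(1+C^{-2})^{-1/2}<0.7725.$$
The added polynomial changes $(p_2,p_3,p_4)$ from $(0,\frac16,0)$ to $(\frac17,\frac1{14},\frac1{63})$. Accounting for these three terms in turn,
$$\|f\|^2<0.7725+0.0215-0.1056+0.0098<0.699.$$
So $\kappa^2(1.3)>1.43$, whereas $F^2(1.3)<1.41$. It follows that $C_*\le1.3$. ∎

By (c) and the monotonicity noted above, $\kappa(C)<F(C)$ for $C<C_*$ and $\kappa(C)>F(C)$ for $C>C_*$.

**Proof of Theorem 3(a).** There is a finite convex combination $\sum_j\pi_jy_{C,x_j}$ of norm $B<F(C)$. Let $V_j=\lceil\sqrt{2NL/(\cosh x_j-1)}\,\rceil$ if $x_j>0$, and $V_j=N$ if $x_j=0$. Then $\theta_*^2(V_j)\to x_j$.

Suppose a scan detects at factor $C$ for each $V_j$ and for one very sparse $V\to\infty$. Lemma 1, with weights $w\pi_j$ and $1-w$, gives $(1-w)C+w^2B^2\ge1$ for all $w\in[0,1]$. This contradicts (10). ∎

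**Proof of Theorem 3(b).** Let $g_0$ be the point of least norm in the closed convex hull, and let $g=g_0/\kappa(C)$. By the projection theorem, $\langle g,y_{C,x}\rangle\ge\kappa(C)$ for all $x\ge0$.

Each $y_{C,x}$ is even, is nondecreasing in $|z|$, has mean zero and satisfies (12). These properties pass to convex combinations and, up to a null set, to their limits. Hence $g$ has a version that meets the requirements of Section 3.

Choose $a$ and $\lambda$ by (11), with $A=C$ and $B=\kappa(C)$. For any alternative with factor $C$, every subsequence has a further subsequence on which either $\theta_*^2$ has a finite limit or $V=o(\sqrt{NL})$. Lemma 2(i) applies in the first case and Lemma 2(ii) in the second. ∎

## Appendix D. Proof of Proposition 1

**Upper bound.** Let $C>1$ and let $\vartheta_1,\vartheta_2,\dots$ list the positive rationals. Reject if any of $N+1$ scans of the form (6)–(7) rejects. The first scan has $a=0$ and $0<\lambda^2<C-1$. The others have $a=1$, $\lambda=0$ and $g=k_{\vartheta_j}/\|k_{\vartheta_j}\|$ for $j\le N$. By (8) the Type I error probability tends to zero.

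If $V=o(\sqrt{NL})$, then Lemma 2(ii) applies to the first scan. If $\theta_*^2\to x<\infty$, then $\|y_{C,x}\|\ge C>1$ by (19). Hence $\langle g,y_{C,x}\rangle>1$ for some fixed $j$, and Lemma 2(i) applies. The general case follows by passing to subsequences.

**Lower bound.** Let $\theta^2\le(1-\epsilon)\theta_*^2$ with $0<\epsilon<1$. Select at random one of the $K=\lfloor T/(2h)\rfloor$ block vectors $b$ from the proof of Lemma 1. Select also a random set of $V$ sequences, and give them means $\pm\theta b$ with independent random signs.

The likelihood ratio to $P_0$ is $K^{-1}\sum_{k=1}^K\Lambda_k$. Under $P_0$ the $\Lambda_k$ are independent copies of
$$\Lambda=\binom NV^{-1}\sum_{\#R=V}\ \prod_{n\in R}[1+k_\theta(Z^n)].$$
The inequality of von Bahr and Esseen [2] states that $E|\sum U_k|^{1+\gamma}\le2\sum E|U_k|^{1+\gamma}$ for independent centered $U_k$ and $0\le\gamma\le1$. Hence the likelihood ratio tends to 1 in mean, and detection is impossible, provided that
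$$\log E_0\Lambda^{1+\gamma}\le\gamma(1-\epsilon/2)L+o(L)\tag{20}$$
for some $\gamma\le1$ bounded away from zero. We may again argue along subsequences. Unless stated otherwise take $\gamma=\epsilon/2$, so that $(1+\gamma)(1-\epsilon)\le1-\epsilon/2$.

**Case 1:** $V\ge(NL^3)^{1/4}$. Let $f=Vk_\theta/N$. By the convexity of $\cosh$, $N\|f\|^2/2\le(1-\epsilon)L$. A Binomial$(N,V/N)$ variable equals $V$ with probability at least $1/(N+1)$, so $\Lambda\le(N+1)\prod_n[1+f(Z^n)]$. Now (20) follows from (13).

For the other two cases write $E_0\Lambda^{1+\gamma}=E_1\Lambda^\gamma$, where under $E_1$ the first $V$ variables have density $1+k_\theta$. A random $V$-set contains a given set of $i$ indices with probability at most $(V/N)^i$. Hence
$$E_1(\Lambda\mid Z^1,\dots,Z^V)\le\prod_{n=1}^V\Big(1+\frac VN[1+k_\theta(Z^n)]\Big).$$
We apply Jensen's inequality, followed by $(1+t)^\gamma\le1+t^\gamma$ and $E(1+k_\theta)^{1+\gamma}\le e^{\gamma(1+\gamma)\theta^2/2}$. This gives
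$$\log E_0\Lambda^{1+\gamma}\le V\log(1+D),\quad\text{where }D=(V/N)^\gamma e^{\gamma(1+\gamma)\theta^2/2}.$$

**Case 2:** $L\le V<(NL^3)^{1/4}$. Let $r=\sqrt{2\log(V/L)}\le z_0/2$. If $r/z_0$ is bounded away from zero, take $\gamma=r/(z_0-r)$. Substitution gives $VD\le Le^{-\epsilon rz_0/2}=o(L)$. If $r/z_0\to0$, then $\gamma=\epsilon/2$ gives $VD\le Le^{-\gamma\epsilon z_0^2/4+o(z_0^2)}=o(L)$. In both situations (20) holds.

**Case 3:** $V<L$. By (2), $D\le(L/N)^{\gamma\epsilon/2}e^{\gamma(1-\epsilon/2)L/V}$. Hence
$$V\log(1+D)\le\gamma(1-\epsilon/2)L+V(L/N)^{\gamma\epsilon/2},$$
and (20) holds. ∎
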